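\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\title{\LARGE \bf Nonlinear Dual Control with Fast Moving Horizon Estimation: Global Convergence and the Optimal Noise Exponent at an Unobservable Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pb}{\bar{p}}
\newcommand{\ph}{\hat{p}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We consider a smooth discrete-time plant with noisy state and output measurements and an unknown parameter, entering nonlinearly, in a compact convex set. A Lipschitz feedback that is input-to-state stabilising for the true parameter is given. The plant is assumed identifiable at some order $k$: the terms of degree at most $k$ in its response from rest determine the parameter in a Lipschitz way. We construct a dual controller that uses at most one Gauss-Newton iteration per sample and tolerates any initial state, any initial guess in the set and any bounded noise. For $k=0$ the state/error system is globally input-to-state stable, which extends a local theorem of Flayac, Nair and Shames. For $k\geq1$ the Observability Grammian may be singular at the target, and we further assume that the nominal loop has a stable linearisation and leaves room for probing. The state is then regulated up to $O(\eps)$ plus a noise term, and the noise gain of the parameter error is $O(\eps^{-k})$. The window length does not depend on $\eps$ and no controllability is needed. If the assumptions hold on the whole parameter set and $k$ is minimal, no causal scheme satisfies these estimates with a smaller exponent.
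\end{abstract}

\section{INTRODUCTION}
Moving Horizon Estimation (MHE) fits a model to a sliding window of data. Its fast variants improve the fit by only a few iterations per sample, and their convergence rests on an observability condition on the window \cite{wynn,alessandri}. For a nonlinear plant this condition depends on the input \cite{fs}, and good regulation tends to destroy it. This is one aspect of the dual effect \cite{feldbaum}, and it also obstructs output-feedback stabilisation at an unobservable target \cite{brivadis}. The estimators of \cite{schiller,muntwiler} remain robust when excitation is poor, but they do not generate it. Model Predictive Control (MPC) with an excitation constraint does so for linear models \cite{genceli,marafioti}. For nonlinear plants that are affine in the parameter, \cite{bb} proves local convergence around an exciting periodic reference when the linearisation is controllable, and \cite{kohler} obtains semi-global bounds on the tracking error for open-loop stable plants. For linear plants, \cite{oveissi} shows how probing can fade without loss of parameter convergence.

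The closest work is that of Flayac, Nair and Shames \cite{fns}, who allow a nonlinear parametrisation and couple a fast MHE with an MPC constrained by the Observability Grammian. Their Theorem 6.1 gives input-to-state stability (ISS) of the state and the parameter error. It requires small noise and a small initial error, and it assumes that the MPC is feasible, that the solver contracts and that the Lyapunov gain is homogeneous. Moreover, their probing vanishes with the state, so the feasibility assumption forces the parameter to be observable at rest. This fails in bearing-only Simultaneous Localisation and Mapping (SLAM), where a motionless robot cannot perceive range.

In this paper we modify their scheme so as to remove these restrictions. We assume instead that the plant is identifiable at some finite order $k$ on a compact convex parameter set. For $k=0$, which their hypotheses imply near the true parameter, we obtain global ISS. For $k\geq1$, and a nominal loop with a stable linearisation and room for probing, a probing amplitude $\eps$ gives a regulation offset $O(\eps)$ and an estimation gain $O(\eps^{-k})$. The exponent is optimal when $k$ is minimal and the assumptions hold for every parameter value. Two ideas make the constants uniform in $\eps$. A data-dependent weight keeps the Gauss-Newton basin of fixed size while the Grammian degenerates. A Grammian constraint on the probing signal alone, over a fixed window, extracts up to a constant all the information of order at most $k$ that inputs of that amplitude can provide.

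Several ingredients are borrowed. The split of the input into a stabilising and a probing part follows \cite{fns}, and feasibility by periodic repetition follows \cite{genceli,marafioti}. Switching through a finite list when a state envelope is violated goes back to \cite{fu}, and parameter grids are used for estimation in \cite{chong}. We use Carleman and Volterra expansions \cite{rugh}, fading memory \cite{boyd} and excitation conditions for finite Volterra filters \cite{nowak}. Universal inputs for controllable linear systems are studied in \cite{willems,shakouri}, and small experiments on nonlinear plants with a controllable linearisation in \cite{depersis}. The lower bound is a two-point argument, as is usual in worst-case estimation \cite{milanese}.

Sections \ref{sec:not} and \ref{sec:setup} fix the notation and the class of plants. Section \ref{sec:mhe} introduces the weighted estimator and Section \ref{sec:mpc} the probing controller. Section \ref{sec:stab} proves the closed-loop estimates and their optimality. Section \ref{sec:slam} applies them to SLAM.

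\section{NOTATIONS}\label{sec:not}
The Euclidean norm of a vector, of the entries of a matrix or of the coefficients of a polynomial is $\|\cdot\|$, and $\|\cdot\|_{op}$ is the operator norm. The Taylor polynomial of degree $j$ of $\varphi$ at the origin is $\TT_j[\varphi]$. Time intervals contain integers only, and $n_+=\max(n,0)$. The classes $\mathcal K$ and $\mathcal{KL}$ are as in \cite{jiang}. A matrix is Schur if its spectral radius is below one, and hyperbolic if it has no eigenvalue of modulus one. The letter $C$ stands for a constant that may change from line to line. It may depend on the plant and on design constants already fixed. It never depends on the true parameter, time, noise or initial condition, nor on $\eps$ when $k\geq1$. A constant $C_S$ may also depend on a number $S$, in a non-decreasing way.

\section{PROBLEM SETUP}\label{sec:setup}
As in \cite{fns}, the plant and its measurements are
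\begin{equation}\label{eq:sys}
\begin{aligned}
x_{t+1}&=f(x_t,u_t,\pb),\\
x_t^0&=x_t+v_t^0,\qquad y_t=h(x_t,\pb)+v_t,
\end{aligned}
\end{equation}
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathcal U\subset\mathbb R^{n_u}$ and an unknown $\pb\in\PP\subset\mathbb R^{n_p}$. Set $\nu_t=\max(\|v_t\|,\|v_t^0\|)$, $z=(x,u)$, $z_t^0=(x_t^0,u_t)$ and
\[F(z,p)=(f(x,u,p),h(x,p)).\]
An integer $k\geq0$ is fixed throughout.

\begin{assumption}\label{as:reg}
The set $\PP$ is compact and convex, and the true parameter lies in a compact set $\PP_0\subset\PP$. The map $f$ is $\mathcal C^{k+3}$, the map $h$ is $\mathcal C^{k+3}$ near $\{0\}\times\PP$, and $f(0,0,\pb)=0$ for all $\pb\in\PP_0$.
\end{assumption}

The set $\PP_0$ only records where hypotheses are imposed. The choice $\PP_0=\{\pb\}$ corresponds to \cite{fns}, and $\PP_0=\PP$ gives one tuning for all parameter values. For $\mathbf u=(u_0,\dots,u_n)$, let $\zeta_n(\mathbf u,\pb)=(x_n,u_n)$ be the pair reached by \eqref{eq:sys} from $x_0=0$.

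\begin{definition}
System \eqref{eq:sys} is \emph{identifiable at order $j$} if there exist $n\geq0$ and $c_0>0$ such that, for all $\pb\in\PP_0$ and $p\in\PP$,
\begin{equation}\label{eq:ident}
\big\|\TT_j[F(\zeta_n(\cdot,\pb),p)-F(\zeta_n(\cdot,\pb),\pb)]\big\|\geq c_0\|p-\pb\|.
\end{equation}
\end{definition}

\begin{assumption}\label{as:id}
System \eqref{eq:sys} is identifiable at order $k$.
\end{assumption}

Order $0$ means that $\|F(0,p)-F(0,\pb)\|\geq c_0\|p-\pb\|$. The plant $x_1^+=u$, $x_2^+=x_2/2+x_1^2$, $y=px_2^j$, whose linearisation is not controllable, has minimal order $2j$. For analytic plants, a finite order follows from qualitative conditions.

\begin{proposition}
Let Assumption \ref{as:reg} hold with $f$ and $h$ real analytic everywhere. Suppose that for each $\pb\in\PP_0$, starting from $x_0=0$:
\begin{enumerate}
\item each $p\in\PP\setminus\{\pb\}$ gives a response $(x_t,y_t)_t$ different from that of $\pb$ for some input;
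\item for some input, the derivative of this response with respect to $p$ is injective at $\pb$, that is, the Observability Grammian is positive definite.
\end{enumerate}
Then \eqref{eq:sys} is identifiable at some finite order.
\end{proposition}
\begin{proof}
The triples $(\pb,d,s)$ with $\pb\in\PP_0$, $\|d\|=1$, $s\geq0$ and $\pb+sd\in\PP$ form a compact set. For each of them, the analytic map
\[\mathbf u\mapsto\int_0^1\nabla_pF(\zeta_n(\mathbf u,\pb),\pb+\sigma sd)\,d\;\mathrm d\sigma\]
is non-zero for some $n$. Otherwise an induction on time would contradict 1) if $s>0$, and 2) if $s=0$. So one of its Taylor coefficients is non-zero, and remains so for nearby triples. Since $\zeta_{n+1}((0,\mathbf u),\pb)=\zeta_n(\mathbf u,\pb)$, a finite cover gives a common $n$, a common order and a uniform lower bound. Multiplying by $s$ gives \eqref{eq:ident}.
\end{proof}

\section{MOVING HORIZON PARAMETER ESTIMATION}\label{sec:mhe}
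\subsection{Setup}
Fix a window length $L\geq1$ and an amplitude $\eps\in(0,1)$. Let $m(z)$ be the vector of monomials of degree at most $k$ in $z$. We identify a vector $\phi$ with the polynomial $m(z)^T\phi$. Let $Z_t$ and $E_t(p)$ be the matrices with respective rows
\[m(z_i^0)^T\quad\text{and}\quad\big(F(z_i^0,p)-(x^0_{i+1},y_i)\big)^T\]
for $i\in[t-L,t-1]$. The estimation problem is to minimise $\|R_t(p)\|^2$ over $\PP$, where
\begin{equation}\label{eq:R}
R_t(p)=W_tE_t(p),\qquad W_t=(Z_tZ_t^T+\eps^{2k}I)^{-1/2}.
\end{equation}
A singular value decomposition of $Z_t$ gives $\|W_t\|_{op}\leq\eps^{-k}$, $\|W_tZ_t\|_{op}\leq1$ and the ridge regression identity
\begin{equation}\label{eq:ridge}
\|W_tZ_t\phi\|^2=\min_{\phi'}\big(\|\phi-\phi'\|^2+\eps^{-2k}\|Z_t\phi'\|^2\big),
\end{equation}
whose minimiser satisfies $\|\phi'\|\leq\|\phi\|$.

Set $\bar\nu_t=\max_{s\in[t-L,t]}\nu_s$. The window is \emph{$B$-small} if $\|x_i\|$, $\|x_i^0\|$ and $\|u_i\|$ are at most $B\eps$ on $[t-L,t-1]$. When $k=0$, the bound on the input is relaxed to $\|u_i\|\leq B$. For a scalar polynomial $Q$ of degree at most $k$, put $|Q|_{\pb}=\|\TT_k[Q(\zeta_n(\cdot,\pb))]\|$, with $n$ from Assumption \ref{as:id}. This seminorm satisfies $|Q|_{\pb}\leq C\|Q\|$. The window is \emph{$C_e$-exciting} if, for all such $Q$,
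\begin{equation}\label{eq:exc}
|Q|_{\pb}\leq C_e\Big(\eps^{-k}\max_{i\in[t-L,t-1]}|Q(z_i)|+\eps\|Q\|\Big).
\end{equation}

\begin{proposition}[Uniform conditioning]\label{prop:cond}
Under Assumptions \ref{as:reg} and \ref{as:id}, given $B$, $L$ and (if $k\geq1$) $C_e$, there exist $\Lambda\geq c_1>0$ and $\eps_1\in(0,1)$ such that the following holds for all $\eps\leq\eps_1$ and all $B$-small windows.
\begin{enumerate}
\item $R_t$ and $\nabla R_t$ are $\Lambda$-Lipschitz on $\PP$, and $\|R_t(\pb)\|\leq\Lambda\eps^{-k}\bar\nu_t$.
\item If $k\geq1$, let the window be $C_e$-exciting and $\bar\nu_t\leq\eps_1\eps^k$. If $k=0$, let $\|u_i\|\leq\eps_1$ on the window. Then
\begin{equation}\label{eq:sep}
\|R_t(p)-R_t(\pb)\|\geq c_1\|p-\pb\|\quad\text{for all }p\in\PP.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:sys}, $\|E_t(\pb)\|\leq C\bar\nu_t$, which bounds $R_t(\pb)$. If $k=0$, then $W_t$ and its inverse are bounded. Item 1) follows by compactness, and 2) follows from
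\[\|F(z,p)-F(z,\pb)\|\geq(c_0-C\|z\|)\|p-\pb\|.\]

Let $k\geq1$ and write $F(z,p)^T=m(z)^T\Phi(p)+F_r(z,p)^T$ by Taylor's formula in $z$. The first two derivatives of $F_r$ in $p$ are $O(\|z\|^{k+1})$. Hence those of $R_t-W_tZ_t\Phi$ are $O(\eps)$, and 1) follows from $\|W_tZ_t\|_{op}\leq1$.

Let $\phi$ be a column of $\Phi(p)-\Phi(\pb)$, so that $\|\phi\|\leq C\|p-\pb\|$, and let $\phi'$ attain \eqref{eq:ridge}. Apply \eqref{eq:exc} to $\phi'$ and use $\|m(z_i)-m(z_i^0)\|\leq C\bar\nu_t$ to get
\begin{align*}
|\phi|_{\pb}&\leq C\|\phi-\phi'\|+|\phi'|_{\pb}\\
&\leq C\|W_tZ_t\phi\|+C(\eps+\eps^{-k}\bar\nu_t)\|\phi\|.
\end{align*}
Since $\zeta_n(0,\pb)=0$, the remainder $F_r$ does not contribute to \eqref{eq:ident}. Summing over the columns therefore gives
\[c_0\|p-\pb\|\leq C\|R_t(p)-R_t(\pb)\|+C\eps_1\|p-\pb\|,\]
and the last term is absorbed when $\eps_1$ is small.
\end{proof}

\begin{remark}
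The weight matters. Take $x^+=u$, $h=(p^2,xp)$, $\pb=2\eps$, $|x_i|\leq\eps$ and no noise. The unweighted cost is $L(p^2-\pb^2)^2+(p-\pb)^2\sum_ix_i^2$. It has a spurious strict local minimiser in $[-2\eps,0)$, within $4\eps$ of $\pb$.
\end{remark}

\subsection{Fast estimation algorithm}
For $p\in\PP$, a Gauss-Newton point is any solution of the convex problem
\begin{equation}\label{eq:GN}
p^+\in\arg\min_{p'\in\PP}\|R_t(p)+\nabla R_t(p)(p'-p)\|.
\end{equation}
Given $r>0$ and an integer $J\geq1$, the update moves towards $p^+$ by at most $r/J$:
\begin{equation}\label{eq:psi}
\psi_t(p)=p+\varsigma(p^+-p),\quad\varsigma=\min\Big(1,\frac{r}{J\|p^+-p\|}\Big),
\end{equation}
with $\varsigma=1$ if $p^+=p$.

\begin{lemma}\label{lem:GN}
If $\nabla R_t$ is $\Lambda$-Lipschitz on $\PP$, \eqref{eq:sep} holds and $\|p-\pb\|\leq c_1/(8\Lambda)$, then
\[\|p^+-\pb\|\leq\tfrac14\|p-\pb\|+4\|R_t(\pb)\|/c_1.\]
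\end{lemma}
\begin{proof}
Differentiating \eqref{eq:sep} along $[\pb,p^+]$ gives $\|\nabla R_t(\pb)(p^+-\pb)\|\geq c_1\|p^+-\pb\|$. The same bound thus holds for $\nabla R_t(p)$ with $c_1/2$. The objective of \eqref{eq:GN} is at most $\|R_t(\pb)\|+\frac\Lambda2\|p-\pb\|^2$ at $\pb$, hence also at $p^+$. The triangle inequality yields $\frac{c_1}2\|p^+-\pb\|\leq2\|R_t(\pb)\|+\Lambda\|p-\pb\|^2$.
\end{proof}

\section{OBSERVABILITY SEEKING MODEL PREDICTIVE CONTROL}\label{sec:mpc}
Given an estimate $\ph_t\in\PP$ with error $e_t=\ph_t-\pb$, the input has the form
\begin{equation}\label{eq:u}
u_t=\kappa(x_t^0,\ph_t)+u_t^{\rm obs},\qquad\|u_t^{\rm obs}\|\leq\eps,
\end{equation}
with $u_t^{\rm obs}=0$ if $k=0$. We treat the two terms in turn.

\subsection{ISS of the nominal loop}
\begin{assumption}\label{as:iss}
The map $\kappa:\mathbb R^{n_x}\times\PP\to\mathcal U$ is $L_\kappa$-Lipschitz. There exist $\beta_0\in\mathcal{KL}$ and $\gamma_0\in\mathcal K$ such that, for all $\pb\in\PP_0$, $\kappa(0,\pb)=0$ and all solutions of $x_{t+1}=f(x_t,\kappa(x_t,\pb)+d_t,\pb)$ satisfy
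\begin{equation}\label{eq:iss}
\|x_t\|\leq\beta_0(\|x_0\|,t)+\gamma_0\big(\max_{s<t}\|d_s\|\big).
\end{equation}
\end{assumption}

This is implied by the ISS-Lyapunov hypothesis of \cite{fns}, see \cite{jiang}. The next assumption is void when $k=0$.

\begin{assumption}\label{as:lin}
If $k\geq1$, then $0\in\operatorname{int}\mathcal U$, $\kappa(0,p)=0$ on $\PP$, and $\nabla_x\kappa$ exists and is continuous near $\{0\}\times\PP$. For all $\pb\in\PP_0$, with $K=\nabla_x\kappa(0,\pb)$, the matrix $\bar A=\nabla_xf(0,0,\pb)+\nabla_uf(0,0,\pb)K$ is Schur.
\end{assumption}

If $k\geq1$, fix $\rho<\lambda_0<1$ with $\rho$ above the spectral radii of all the matrices $\bar A$. If $k=0$, set $\lambda_0=1/2$. We shall use the following standard fact. On a compact family of matrices $A$ with spectral radii below $\rho$, one has $\|A^j\|\leq C\rho^j$. The \emph{adapted norms} $|x|_*=\sup_j\rho^{-j}\|A^jx\|$ are then uniformly equivalent to $\|\cdot\|$ and satisfy $|Ax|_*\leq\rho|x|_*$.

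Under \eqref{eq:u}, $\|u_t-\kappa(x_t,\pb)\|\leq L_\kappa(\nu_t+\|e_t\|)+\|u_t^{\rm obs}\|$. Put $M=1+\gamma_0(L_\kappa(1+\diam\PP)+1)$. By \eqref{eq:iss}, for each $S\geq1$ there exist $M_S$ and an integer $T_S$ such that, if $\|x_0\|\leq S$ and $\sup_t\nu_t\leq S$, then whatever the estimates,
\begin{equation}\label{eq:abs}
\begin{aligned}
&\|x_t\|\leq M_S\ \text{ for all }t,\\
&\|x_t\|\leq M\ \text{ if }t\geq T_S\text{ and }\nu_s\leq1\text{ on }[t-T_S,t].
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:state}
Under Assumptions \ref{as:reg}, \ref{as:iss} and \ref{as:lin}, there exist $a_0,b_0\geq1$ and $r_1,\eta_1\in(0,1]$ with the following property. If $\|x_s\|\leq M$, and $\|e_i\|\leq r_1$ and $\nu_i\leq\eta_1$ on $[s,t-1]$, then under \eqref{eq:u}
\[\|x_t\|\leq a_0\lambda_0^{t-s}\|x_s\|+b_0\Big(\eps+\max_{s\leq i<t}\lambda_0^{t-i}\nu_i\Big).\]
If $k\geq1$, the same constants serve for all small $\eps$. If $k=0$, then $b_0=1$ and the other constants depend on $\eps$.
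\end{lemma}
\begin{proof}
Let $k=0$. Choose $r_1,\eta_1,s_0,T'$ so that $\gamma_0(L_\kappa(r_1+\eta_1))$, $\beta_0(s_0,0)$ and $\beta_0(M,T')$ are at most $\eps/2$. Then $\|x_t\|\leq\eps$ if $\|x_s\|\leq s_0$ or $t-s\geq T'$. Any $a_0\geq\beta_0(M,0)\lambda_0^{-T'}/s_0$ covers the remaining case.

Let $k\geq1$ and $\rho<\rho'<\lambda_0$. Uniformly in $\pb$,
\begin{equation}\label{eq:kappa}
\kappa(x,p)-Kx=o(\|x\|)\quad\text{as }(x,p-\pb)\to0.
\end{equation}
So, for small $r_1$, $\eta_1$ and $\eps$, on a small ball of the norm adapted to $\bar A$,
\[|x_{i+1}|_*\leq\rho'|x_i|_*+C(\eps+\nu_i).\]
After decreasing $r_1$, $\eta_1$ and $\eps$, this ball is invariant, and by \eqref{eq:iss} it is reached in a bounded number of steps. During those steps, $\|x_{i+1}\|\leq C(\|x_i\|+\eps+\nu_i)$. Summing the geometric series gives the claim.
\end{proof}

\subsection{Model Predictive Control with an excitation constraint}
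In this subsection $k\geq1$, and Assumptions \ref{as:reg}, \ref{as:id}, \ref{as:iss} and \ref{as:lin} hold. Let $\mathbb B$ be the closed unit ball of $\mathbb R^{n_u}$, and let $\mathbb E$ be the expectation over independent uniform elements of $\mathbb B$. For $N\leq L$, let $m_N$ be the vector of monomials of degree at most $k$ in $N$ vectors of $\mathbb R^{n_u}$. Then $\bar\Gamma=\mathbb E[m_Nm_N^T]$ is positive definite. For a word $\mathbf w\in\mathbb B^L$, with indices read modulo $L$, set
\[\Gamma(\mathbf w)=\frac1L\sum_{i=1}^L(m_Nm_N^T)(w_i,\dots,w_{i-N+1}).\]
The word is \emph{admissible} if $\Gamma(\mathbf w)\succeq\bar\Gamma/2$. At each $t\geq0$, we take for $w_t$ the $w$-component of any feasible point of
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{\delta,\,w\in\mathbb B}\ &-\delta+c_t(w)\\
\text{s.t. }\ &\Gamma(w_{t-L+1},\dots,w_{t-1},w)\succeq\delta\bar\Gamma,\quad\delta\geq\tfrac12.
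\end{aligned}
\end{equation}
The cost $c_t$ is free; for instance, it may be a stage cost predicted with $\ph_t$. The probing input will be $\eps w_t$.

\begin{proposition}[Feasibility]\label{prop:feas}
For each $N$, admissible words exist for all large $L$. If $(w_{-L},\dots,w_{-1})$ is admissible, then \eqref{eq:mpc} is feasible at all times.
\end{proposition}
\begin{proof}
For a random word, $\Gamma\to\bar\Gamma$ almost surely as $L\to\infty$, by the ergodic theorem. The choice $w=w_{t-L}$ shifts the previous word cyclically, which leaves $\Gamma$ unchanged.
\end{proof}

To show that admissible words give exciting windows, we expand the plant in its past inputs. Let $\bar m(z)\in\mathbb R^D$ list the non-constant monomials of $m(z)$, and let $n_0=kD$. Consider formal series $q$ of degree at most $k$ in variables $X_0,X_1,\ldots\in\mathbb R^{n_u}$. The \emph{lag} of a monomial is its largest index, or $0$ for the constant. Let $[q]$ be the largest modulus of a coefficient of lag at most $n_0$, and let $q_\eps(X)=q(\eps X)$. From now on, $d_i=u_i-Kx_i$.

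\begin{lemma}\label{lem:volt}
There is a constant $C_v$ such that, for each $\pb\in\PP_0$ and each polynomial $Q$ of degree at most $k$, some such series $q$ has the following properties.
\begin{enumerate}
\item $[q]\leq C\|Q\|$. For every $\eps>0$, each coefficient of $q_\eps$ of lag $j$ has modulus at most $C_v\rho^j[q_\eps]$.
\item Given $B$, if $\eps$ is small and a trajectory satisfies $\|z_i\|\leq2B\eps$ on $[s,t]$, then
\begin{multline*}
|Q(z_t)-q(d_t,\dots,d_{s+1},0,\dots)|\\
\leq C\|Q\|(\lambda_0^{t-s}\|z_s\|+\eps^{k+1}).
\end{multline*}
\item For $j\leq k$ and fixed $n'$, the seminorms $\|\TT_j[Q(\zeta_{n'}(\cdot,\pb))]\|$ and $\|\TT_j[q(X_0,\dots,X_{n'},0,\dots)]\|$ of $Q$ are equivalent, uniformly in $\pb$.
\end{enumerate}
\end{lemma}
\begin{proof}
Trajectories satisfy $z_t=G(z_{t-1},d_t)$, where $G(z,d)=(f(z,\pb),Kf(z,\pb)+d)$. The non-zero eigenvalues of $\nabla_zG(0,0)$ are those of $\bar A$. Taylor's formula gives, up to a remainder $O((\|z\|+\|d\|)^{k+1})$,
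\begin{equation}\label{eq:carl}
\bar m(G(z,d))\simeq A_0\bar m(z)+\sum_{1\leq|\alpha|\leq k}d^\alpha(A_\alpha\bar m(z)+b_\alpha),
\end{equation}
with coefficients continuous in $\pb$. The matrix $A_0$ is block triangular with respect to degree, and its eigenvalues are products of eigenvalues of $\nabla_zG(0,0)$. Its spectral radius is therefore below $\rho$.

Write $Q=Q(0)+\phi^T\bar m$. Define $q$ to have constant term $Q(0)$ and, for $j_1<\dots<j_l$ and non-zero multi-indices with $\sum_i|\alpha_i|\leq k$, the coefficient
\begin{equation}\label{eq:coef}
\phi^TA_0^{g_1}A_{\alpha_1}A_0^{g_2}\cdots A_{\alpha_{l-1}}A_0^{g_l}b_{\alpha_l}
\end{equation}
in front of $X_{j_1}^{\alpha_1}\cdots X_{j_l}^{\alpha_l}$. Here $g_1=j_1$ and $g_i=j_i-j_{i-1}-1$ are the gaps.

1) The bound on $[q]$ is clear. By the Cayley-Hamilton theorem, $A_0^g=\sum_{i<D}\theta_{g,i}A_0^i$. The $\theta_{g,i}$ are entries of the $g$-th power of the companion matrix of $A_0$, so $|\theta_{g,i}|\leq C\rho^g$. Substitute this in each factor of \eqref{eq:coef}. The coefficient becomes a combination, with total weight at most $C\rho^{\sum g_i}\leq C\rho^{j_l}$, of coefficients with the same $\alpha_i$ and all gaps below $D$. These have lag below $kD$. They also have the same degree, so the relation survives the scaling by $\eps$.

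2) Let $\xi_i$ follow the recursion \eqref{eq:carl} without remainder, from $\xi_s=0$. We have $\|d_i\|\leq C\eps$. For small $\eps$, the matrices $A_0+\sum_\alpha d_i^\alpha A_\alpha$ thus contract the norm adapted to $A_0$ by the factor $\lambda_0$. Hence $\|\bar m(z_t)-\xi_t\|\leq C(\lambda_0^{t-s}\|z_s\|+\eps^{k+1})$. Unrolling the recursion writes $\phi^T\xi_t$ as the sum of the terms \eqref{eq:coef}, without the restriction on the total degree. Since $\sum_g\|A_0^g\|\leq C$, the terms of degree $j$ add up to at most $\|\phi\|(C\eps)^j$. Those with $j>k$ therefore contribute $O(\|Q\|\eps^{k+1})$.

3) Apply 2) from $z_{-1}=0$. It shows that $q(d_{n'},\dots,d_0,0,\dots)$ is the Taylor polynomial of degree $k$ of $Q(z_{n'})$ in the variables $d_i$. The triangular change of variables $(u_i)\mapsto(d_i)$ is a diffeomorphism fixing $0$. Its derivatives at $0$ up to order $k$, and those of its inverse, are bounded uniformly in $\pb$. It thus acts on Taylor polynomials of degree $j$ by a uniformly bounded linear map with a uniformly bounded inverse.
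\end{proof}

Define, also for $k=0$,
\[\ell=L+\lceil k\log\eps/\log\lambda_0\rceil,\quad\text{so that }\lambda_0^{\ell-L}\leq\eps^k.\]

\begin{proposition}[Universal excitation]\label{prop:exc}
Given $B\geq1$, there exist $N$, $\iota>0$ and $C_e$ such that the following holds for all large $L$ and all small $\eps$. Let $(w_{t-L},\dots,w_{t-1})$ be admissible. Suppose that $\|z_i\|\leq2B\eps$ on $[t-\ell,t-1]$ and $\|d_i-\eps w_i\|\leq\iota\eps$ on $[t-L,t-1]$. Then the window is $C_e$-exciting. The threshold on $L$ does not depend on $\eps$.
\end{proposition}
\begin{proof}
Let $\mathcal V$ be the set of series $\tilde q$ of degree at most $k$ with $[\tilde q]=1$ whose coefficients of lag $j$ are bounded by $C_v\rho^j$. It is compact for coefficientwise convergence. Choose $B'\geq1$ such that $\|z_i\|\leq2B\eps$ implies $\|d_i\|\leq B'\eps$. There are $O((1+j)^k)$ monomials of lag $j$, and $\rho<\lambda_0$. So, on sequences bounded by $B'$, the series converge absolutely and uniformly over $\mathcal V$, and
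\begin{equation}\label{eq:fade}
|\tilde q(X)|\leq C,\quad|\tilde q(X)-\tilde q(X')|\leq C\sum_j\lambda_0^j\|X_j-X_j'\|.
\end{equation}
In particular $\tilde q\mapsto\mathbb E[\tilde q^2]$ is continuous on $\mathcal V$. It does not vanish. Indeed, $\tilde q$ is continuous on $\mathbb B^{\mathbb N}$ for the product topology and the measure has full support, so $\mathbb E[\tilde q^2]=0$ would force $[\tilde q]=0$. Let $c_2^2>0$ be its minimum.

Let $\tilde q^N$ be obtained by setting $X_j=0$ for $j\geq N$. By \eqref{eq:fade}, we can fix $N$ so that $|\tilde q-\tilde q^N|\leq c_2/10$ on sequences bounded by $B'$. Admissibility then gives
\[\frac1L\sum_i\tilde q^N(w_i,\dots,w_{i-N+1})^2\geq\tfrac12(0.9c_2)^2>0.4c_2^2,\]
with cyclic indices. Fewer than $N$ terms wrap around the window, and they contribute at most $CN/L\leq0.1c_2^2$ for large $L$. Hence some $i\in[t-L+N-1,t-1]$ satisfies $|\tilde q^N(w_i,\dots,w_{i-N+1})|\geq c_2/2$. For $\iota$ small, \eqref{eq:fade} yields
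\[|\tilde q(d_i/\eps,\dots,d_{t-\ell+1}/\eps,0,\dots)|\geq c_2/4.\]

Now let $q$ be associated with $Q$ by Lemma \ref{lem:volt}. Items 1) and 3) give $|Q|_{\pb}\leq C[q]\leq C\eps^{-k}[q_\eps]$. We may therefore assume $[q_\eps]>0$ and take $\tilde q=q_\eps/[q_\eps]\in\mathcal V$. Item 2) on $[t-\ell,i]$, together with $\lambda_0^{\ell-L}\leq\eps^k$, gives
\[\tfrac{c_2}4[q_\eps]\leq|Q(z_i)|+C\eps^{k+1}\|Q\|.\]
This proves \eqref{eq:exc}.
\end{proof}

\section{OUTPUT-FEEDBACK STABILITY}\label{sec:stab}
We now close the loop. The scheme uses constants $a,b,r,\theta$ and a grid $\pi_0,\dots,\pi_{J-1}\in\PP$, extended by $\pi_{j+J}=\pi_j$. It starts from any $\ph_0\in\PP$, an envelope $\omega_0=a\|x_0^0\|+\eps$ and a counter $j=0$. A \emph{restart} at time $t$ increments $j$ and sets
\[\ph_t=\pi_j,\qquad\omega_t=a\|x_t^0\|+\eps.\]
At each $t\geq1$, let $\omega=\lambda_0\omega_{t-1}$ and proceed as follows.
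\begin{enumerate}
\item \emph{Envelope test.} If $\|x_t^0\|>\omega+b\eps$, restart.
\item Otherwise, if $\omega>\lambda_0^\ell\eps$, set $(\ph_t,\omega_t)=(\ph_{t-1},\omega)$.
\item Otherwise $t$ is called \emph{active}, and the \emph{grid test} is made. If $\|\pi_t-\ph_{t-1}\|>2r$ and $\|R_t(\pi_t)\|\leq\theta$, restart. If not, set $(\ph_t,\omega_t)=(\psi_t(\ph_{t-1}),\omega)$.
\end{enumerate}
The input is \eqref{eq:u}, with $u_t^{\rm obs}=\eps w_t$ if $k\geq1$ and $\omega_t\leq\eps$, and $u_t^{\rm obs}=0$ otherwise. Each sample thus costs at most one Gauss-Newton iteration, one further evaluation of $R_t$ and one feasible point of \eqref{eq:mpc}. We write $\chi_t=(x_t,e_t)$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:reg}, \ref{as:id}, \ref{as:iss} and \ref{as:lin} hold. There exist design constants $N,L,a,b,r,\theta$, a grid, $\eps_0>0$, $\lambda\in(0,1)$ and $C$ with the following property. Let $\eps\in(0,\eps_0]$ if $k\geq1$, and $\eps=\eps_0$ if $k=0$. Then the scheme is well defined and $u_t\in\mathcal U$ for all $t$. For every $S\geq1$ there is $C_S$, independent of $\eps$, such that for all $\pb\in\PP_0$, $\ph_0\in\PP$, $\|x_0\|\leq S$ and $\sup_t\nu_t\leq S$,
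\begin{equation}\label{eq:e}
\|e_t\|\leq C\varpi(t)\|\chi_0\|+C\eps^{-k}\max_{s\leq t}\varpi(t-s)\nu_s,
\end{equation}
where $\varpi(i)=\lambda^{(i-T)_+}$ and $T=C_S+C\log(1/\eps)$. If $k\geq1$, then also
\begin{equation}\label{eq:x}
\|x_t\|+\|u_t\|\leq C_S\Big(\lambda^t\|x_0\|+\eps+\max_{s\leq t}\lambda^{t-s}\nu_s\Big).
\end{equation}
\end{theorem}

The tuning does not depend on $S$, so no noise bound has to be known. Estimate \eqref{eq:x} does not deteriorate as $\eps\to0$, even when the noise is too large for the parameter to be identified.

\begin{proof}
\emph{Step 1: tuning.} Take $b_0$ from Lemma \ref{lem:state}, and set $b=b_0+2$ and $B=(b+2)(1+L_\kappa)(1+\diam\PP)$. If $k\geq1$, take $N,L,\iota,C_e$ from Propositions \ref{prop:feas} and \ref{prop:exc}, with an admissible initial word. If $k=0$, take $L=1$. Take $\Lambda,c_1,\eps_1$ from Proposition \ref{prop:cond}. If $k=0$, fix $\eps_0=\eps_1/(1+2L_\kappa(b+1))$ at this point. Take $a_0,r_1,\eta_1$ from Lemma \ref{lem:state} and set $a=2a_0$. Choose $r,\eta>0$ with
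\begin{align*}
4r&\leq\min\Big(r_1,\frac{c_1}{8\Lambda}\Big),\\
\eta&\leq\min\Big(\eta_1,\eps_1,\frac1{a_0+b_0+1},\frac{c_1r}{16\Lambda}\Big).
\end{align*}
If $k=0$, require also $8L_\kappa r\leq\eps_1$. If $k\geq1$, decrease $r$, $\eta$ and $\eps_0$ so that the preceding results apply and, for $\eps\leq\eps_0$ and $\|x\|\leq(b+1)\eps$,
\begin{itemize}
\item $\kappa(x,p)+\eps\mathbb B\subset\mathcal U$ for all $p\in\PP$;
\item $\|\kappa(x,p)-Kx\|+\|K\|\eta\eps\leq\iota\eps$ if $\|p-\pb\|\leq4r$.
\end{itemize}
This is possible by Assumption \ref{as:lin} and \eqref{eq:kappa}. Finally, set $\theta=c_1r/2$ and take a grid with covering radius at most $\theta/(2\Lambda)\leq r/4$. Let $\pi^*$ be a grid point closest to $\pb$.

A \emph{run} starts at time $0$ or at a restart, and lasts until just before the next restart. At all times $\|x_t^0\|\leq\omega_t+b\eps$, so $u_t\in\mathcal U$. A run starts with an envelope of at least $\eps$. Hence, if $t$ is active, the interval $[t-\ell,t-1]$ lies in a single run, and on it $\omega_i\leq\eps$ and $\|x_i^0\|\leq(b+1)\eps$. In particular $R_t$ is well defined.

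\emph{Step 2: one-step properties.} Call $s$ \emph{quiet} if $\nu_s\leq\eta\min(\eps,\eps^k)$. Let $t$ be active with $[t-\ell,t]$ quiet. The window is then $B$-small, and $\|R_t(\pb)\|\leq\Lambda\eta\leq c_1r/16$. Thus $\|R_t(\pi^*)\|\leq\theta$, and:

(P1) \emph{If $\pi_t=\pi^*$ and there is no restart at $t$, then $\|e_{t-1}\|\leq3r$.}

Suppose in addition that $\|e_i\|\leq4r$ on $[t-L,t-1]$. If $k\geq1$, probing is on throughout the window, and Step 1 gives $\|d_i-\eps w_i\|\leq\iota\eps$, so Proposition \ref{prop:exc} applies. If $k=0$, then $\|u_i\|\leq\eps_1$. In both cases \eqref{eq:sep} holds. Any $p\in\PP$ with $\|R_t(p)\|\leq\theta$ is then within $r$ of $\pb$, whence:

(P2) \emph{If also $\|e_{t-1}\|\leq r$, the grid test causes no restart.}

By Lemma \ref{lem:GN}, the Gauss-Newton point from $\ph_{t-1}$ satisfies $\|p^+-\pb\|\leq\frac14\|e_{t-1}\|+\Delta_t$, where $\Delta_t=4\|R_t(\pb)\|/c_1\leq r/4$. So $\|p^+-\ph_{t-1}\|\leq6r$ and $\varsigma\geq1/(6J)$ in \eqref{eq:psi}. If there is no restart at $t$, then $\|e_t\|\leq(1-\frac34\varsigma)\|e_{t-1}\|+\varsigma\Delta_t$. With $\gamma=1-1/(8J)$, this gives
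\begin{align}
\|e_t\|&\leq\gamma\|e_{t-1}\|+C\eps^{-k}\bar\nu_t,\label{eq:contr}\\
(\|e_t\|-r/3)_+&\leq\gamma(\|e_{t-1}\|-r/3)_+.\label{eq:ball}
\end{align}

Lastly, let $[s,t]$ be any quiet interval with $\|x_s\|\leq M$ and $\|e_i\|\leq4r$ on $[s,t-1]$. Lemma \ref{lem:state} and the choice of $\eta$ give
\begin{equation}\label{eq:env}
\|x_t^0\|\leq a_0\lambda_0^{t-s}\|x_s^0\|+(b-1)\eps.
\end{equation}

\emph{Step 3: a run that starts well does not end.} Let a run start at $\tau$ with $\|e_\tau\|\leq r$ and $\|x_\tau\|\leq M$, and let $[\tau,t]$ be quiet. By induction, there is no restart in $(\tau,t]$ and the error stays at most $r$. Indeed, \eqref{eq:env} with $s=\tau$ rules out the envelope test, (P2) rules out the grid test, and \eqref{eq:ball} preserves the bound. The estimate is constant until the first active time, and \eqref{eq:contr} holds from then on.

\emph{Step 4: a run that lasts long does not end.} By \eqref{eq:abs}, $\omega_s\leq a(M_S+S)+1$ for all $s$. So there is an integer $H_1$, with $\ell\leq H_1\leq C_S+C\log(1/\eps)$, such that every $t\geq s+H_1$ is active provided that $(s,t)$ contains no restart and $t$ passes the envelope test.

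Let $I=[t_1,t_2]$ be a quiet interval on which $\|x_t\|\leq M$, and let $s\in I$. The following statements hold in $I$ up to the first restart after $s$. The point $\pi^*$ is tested once in every $J$ consecutive active times, and each update has length at most $r/J$. By (P1), $\|e_t\|\leq4r$ for $t\geq s_1=s+H_1+J$. Hence \eqref{eq:contr} and \eqref{eq:ball} hold for $t\geq s_1+L$, and $\|e_t\|\leq r$ after $C$ more steps. Moreover, \eqref{eq:env} started at $s_1$ gives $\|x_t^0\|\leq b\eps$ for $t\geq s_1+C+C\log(1/\eps)$. This last bound holds at the first restart time as well, since it only involves earlier estimates.

Choose an integer $H\leq C_S+C\log(1/\eps)$ such that $s+H$ exceeds all these thresholds. A first restart in $I$ after $s+H$ could come neither from the envelope test nor, by (P2), from the grid test. Therefore, if $(s,s+H]\subset I$ contains no restart, then \eqref{eq:contr} holds on $[s+H,t_2]$.

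\emph{Step 5: proof of \eqref{eq:e}.} Among any $J$ consecutive restarts, one selects $\pi^*$. By Step 3, the interval $I$ contains at most $J$ restarts. So, if $t_2\geq t_1+(J+1)H$, one of the first $J+1$ blocks of length $H$ after $t_1$ contains none. By Step 4, \eqref{eq:contr} holds on $[t_1+(J+1)H,t_2]$.

Put $T=1+T_S+(J+1)H$ and fix $\lambda\in(\max(\gamma,\lambda_0),1)$; increasing $T$ later only weakens \eqref{eq:e}. Given $t$, let $\sigma$ be the last non-quiet time in $[0,t]$, or $-1$ if there is none. By \eqref{eq:abs}, we may take $I=[\sigma+1+T_S,t]$. Iterating \eqref{eq:contr} gives
\[\|e_t\|\leq\gamma^{(t-\sigma-T)_+}\diam\PP+C\eps^{-k}\max_{s\leq t}\lambda^{t-s}\nu_s,\]
a bound which is trivial if $t\leq\sigma+T$. It remains to bound the first term.
\begin{itemize}
\item If $\sigma\geq0$, then $\eps^{-k}\nu_\sigma\geq1/C$ (recall that $\eps$ is fixed when $k=0$). The term is at most $C\eps^{-k}\varpi(t-\sigma)\nu_\sigma$.
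\item If $\sigma=-1$ and $\|\chi_0\|>r$, it is at most $C\varpi(t)\|\chi_0\|$.
\item If $\sigma=-1$ and $\|\chi_0\|\leq r$, Step 3 applies with $\tau=0$. The first active time is at most $H_1$, so the term can be replaced by $\varpi(t)\|e_0\|$.
\end{itemize}

\emph{Step 6: proof of \eqref{eq:x}.} Let $k\geq1$ and
\[V_t=\lambda_0^t\|x_0\|+\eps+\max_{s\leq t}\lambda_0^{t-s}\nu_s,\]
so that $\lambda_0^{t-s}V_s\leq V_t$ for $s\leq t$. We have $\|u_t\|\leq L_\kappa\|x_t^0\|+\eps$, and $f$ is Lipschitz on bounded sets. Hence
\begin{equation}\label{eq:one}
\|x^0_{t+1}\|\leq C_S(\|x_t^0\|+V_{t+1}).
\end{equation}
Let a run start at $\tau$ and the next one at $\tau'\leq\infty$. The envelope bound and \eqref{eq:one} give
\begin{equation}\label{eq:run}
\|x_t^0\|\leq C_S(\lambda_0^{t-\tau}\|x_\tau^0\|+V_t),\qquad\tau\leq t\leq\tau'.
\end{equation}
We claim that $\|x^0_{\tau'}\|\leq C_SV_{\tau'}$ if $\ph_\tau=\pi^*$ and $\tau'<\infty$. There are four cases.
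\begin{itemize}
\item If $\omega_{\tau'-1}\leq\eps$, then $\|x^0_{\tau'-1}\|\leq(b+1)\eps$, and \eqref{eq:one} applies.
\item If $\|x_\tau\|>M$, then by \eqref{eq:abs} either $\tau<T_S$ or $V_\tau\geq\lambda_0^{T_S}$. Using \eqref{eq:one} in the first event and \eqref{eq:abs} in the second, $\|x_\tau^0\|\leq C_SV_\tau$. Then \eqref{eq:run} applies.
\item If $\nu_s>\eta_1$ for some $s\in[\tau,\tau']$, then $V_{\tau'}\geq\eta_1\lambda_0^{\tau'-\tau}$. Since $\|x_\tau^0\|\leq M_S+S$, \eqref{eq:run} applies again.
\item Otherwise no time in $(\tau,\tau']$ is active. The estimate equals $\pi^*$ throughout the run, and the restart is due to the envelope test. With Lemma \ref{lem:state},
\[2a_0\lambda_0^{\tau'-\tau}\|x_\tau^0\|<\|x_{\tau'}^0\|\leq a_0\lambda_0^{\tau'-\tau}\|x_\tau^0\|+CV_{\tau'},\]
so $\|x^0_{\tau'}\|\leq2CV_{\tau'}$.
\end{itemize}
Every $t$ is preceded by time $0$, or by such a $\tau'$, with at most $J$ restarts in between. Applying \eqref{eq:run} at most $J+1$ times gives $\|x_t^0\|\leq C_SV_t$, and \eqref{eq:x} follows.
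\end{proof}

\begin{corollary}\label{cor:iss}
In the setting of Theorem \ref{th:main}, for every initial condition and every bounded noise,
\begin{equation}\label{eq:limsup}
\limsup_{t\to\infty}\|e_t\|\leq C\eps^{-k}\limsup_{t\to\infty}\nu_t.
\end{equation}
If $k=0$, there exist $\beta\in\mathcal{KL}$ and $\gamma_1\in\mathcal K$ such that, for all $x_0\in\mathbb R^{n_x}$, $\ph_0\in\PP$ and bounded noise,
\[\|\chi_t\|\leq\beta(\|\chi_0\|,t)+\gamma_1\big(\sup_s\nu_s\big).\]
\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq:e}. Let $k=0$ and $\nu=\sup_s\nu_s$. If $\nu>1$, then $\|e_t\|\leq\nu\diam\PP$. If $\nu\leq1$, use \eqref{eq:e} with $S=\max(1,\|\chi_0\|)$. In both cases $\|e_t\|\leq\beta_1(\|\chi_0\|,t)+C\nu$ for one $\beta_1\in\mathcal{KL}$. The input disturbance in \eqref{eq:iss} is at most $L_\kappa(\nu+\|e_t\|)$. Applying \eqref{eq:iss} on $[0,\lfloor t/2\rfloor]$ and then on $[\lfloor t/2\rfloor,t]$ gives the bound on $x_t$.
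\end{proof}

\begin{remark}
The noise-free solutions in \cite[Theorem 6.1]{fns} tend to rest while their Grammian stays bounded below. The Grammian at rest is therefore positive definite, so $\nabla_pF(0,\pb)$ is injective. Our assumptions then hold with $k=0$ and $\PP_0=\{\pb\}$, once $\PP$ is cut down to a small ball containing $\pb$, which is available when the initial error is small. Under their hypotheses, Corollary \ref{cor:iss} thus gives ISS with no restriction on $x_0$ or on the noise level. It concerns the modified scheme, and it is a trajectory estimate rather than their one-step Lyapunov inequality.
\end{remark}

We finish with the converse. A \emph{causal scheme} is any rule giving $u_t$ and $\ph_t$ as functions of $\ph_0$ and of the measurements up to time $t$.

\begin{theorem}\label{th:lower}
Let $k\geq1$ and $\PP_0=\PP$, let Assumptions \ref{as:reg}, \ref{as:iss} and \ref{as:lin} hold, and suppose that \eqref{eq:sys} is not identifiable at order $k-1$. Fix $B\geq1$ and consider causal schemes indexed by small $\eps>0$. Suppose that for every $\pb\in\PP$, their noise-free solution from $\chi_0=0$ satisfies $\|z_t\|\leq B\eps$ for all $t$.
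\begin{enumerate}
\item If they satisfy \eqref{eq:e} for $S=1$ with $\eps^{-k}$ replaced by $\eps^{-k'}$, where $k'\in\mathbb R$, then $k'\geq k$.
\item Suppose that $f$ does not depend on $p$, or that $\nabla_xf(0,0,p)$ is hyperbolic for all $p\in\PP$. If $\limsup_t\|e_t\|\leq G_\eps\sup_t\nu_t$ whenever $\pb,\ph_0\in\PP$, $\|x_0\|\leq1$ and $\sup_t\nu_t\leq1$, then $G_\eps\geq\eps^{-k}/C$ for small $\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Two nearly indistinguishable parameters.} Condition \eqref{eq:ident} fails for $j=k-1$, $n=n_0$ and $c_0=\eps^k$. Take $\pb$ and $p$ violating it, and put $\Delta=\|p-\pb\|>0$. Let $Q$ be a component of $\TT_k[F(\cdot,p)-F(\cdot,\pb)]$, so that $\|Q\|\leq C\Delta$. Lemma \ref{lem:volt}, whose proof does not use Assumption \ref{as:id}, provides a series $q$. Among its coefficients of lag at most $n_0$, those of degree below $k$ are $O(\eps^k\Delta)$ by item 3), and those of degree $k$ are $O(\Delta)$. Hence $[q_\eps]\leq C\eps^k\Delta$.

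Let $(x_s,u_s)$ be the noise-free solution for $\pb$ from $\chi_0=0$. Apply item 2) from $z_{-1}=0$, bound $q$ by item 1), and add the Taylor remainder. This gives
\begin{equation}\label{eq:close}
\|F(z_s,p)-F(z_s,\pb)\|\leq C\eps^k\Delta\quad\text{for all }s\geq0.
\end{equation}

\emph{Shadowing.} Let $A_p=\nabla_xf(0,0,p)$. The sequence $x_s+\delta_s$ solves the plant with parameter $p$ and the same inputs if $\delta_{s+1}=A_p\delta_s+g_s(\delta_s)$, where
\[g_s(\delta)=f(x_s+\delta,u_s,p)-f(x_s,u_s,\pb)-A_p\delta.\]
By \eqref{eq:close}, $\|g_s(0)\|\leq C\eps^k\Delta$. On a ball of radius $\varrho\leq1$, the map $g_s$ is $C(\eps+\varrho)$-Lipschitz.

Let $\mu\geq1$ be such that $\mu A_p$ is hyperbolic. The equation $\tilde\delta_{s+1}=\mu A_p\tilde\delta_s+\tilde g_s$ then has a bounded solution operator on $\ell_\infty(\mathbb Z)$, obtained by summing the stable part forwards and the unstable part backwards. Its norm is locally bounded in $p$. Fix $t$ and substitute $\tilde\delta_s=\mu^{s-t}\delta_s$, with forcing $\tilde g_s=\mu^{s+1-t}g_s(\delta_s)$ on $[0,t-1]$ and zero elsewhere. If $\eps+\eps^k\mu^t$ is small, the contraction principle gives a solution with
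\begin{equation}\label{eq:shadow}
\|\delta_s\|\leq C\eps^k\mu^{t-s}\Delta,\qquad0\leq s\leq t.
\end{equation}
If $\mu=1$, the same argument works on all of $\mathbb N$.

Now run the scheme on the plant with parameter $p$, initial state $\delta_0$, initial guess $\pb$ and noise
\[v_s^0=-\delta_s,\qquad v_s=h(x_s,\pb)-h(x_s+\delta_s,p).\]
By induction, the measurements, inputs and estimates are those of the first solution. By \eqref{eq:close} and \eqref{eq:shadow}, $\nu_s\leq C\eps^k\mu^{t-s}\Delta$.

\emph{Item 2).} Take $\mu=1$ in the hyperbolic case, and $\delta_s=0$ if $f$ does not depend on $p$. The constants are uniform by compactness of $\PP$. The first solution gives $\ph_t\to\pb$, so the second gives $\Delta\leq CG_\eps\eps^k\Delta$.

\emph{Item 1).} Suppose $k'<k$ and fix $0<\vartheta<\min(1,k-k')$. Choose $t\leq C\log(1/\eps)$ with $\varpi(t)\leq\eps$, and then $\mu_0>1$, independent of $\eps$, with $\mu_0^t\leq\eps^{-\vartheta}$. Each point of $\PP$ has a neighbourhood on which $\mu A_p$ is hyperbolic for one $\mu\in(1,\mu_0)$. A finite cover makes \eqref{eq:shadow} uniform, and $\eps^k\mu^t\to0$. Set the noise to zero after $t$. Estimate \eqref{eq:e} for the first solution gives $\ph_t=\pb$. For the second solution it then gives $\Delta\leq C(\eps+\eps^{k-k'-\vartheta})\Delta$, which is false for small $\eps$.
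\end{proof}

By \eqref{eq:x}, our scheme belongs to the class considered in Theorem \ref{th:lower}. So when $\PP_0=\PP$ and $k\geq1$ is the minimal order, the exponent in \eqref{eq:e} is optimal. Under the condition of item 2), the gain \eqref{eq:limsup} is optimal up to a constant factor, and a finite gain is impossible for schemes that stay at rest. The offset $\eps$ in \eqref{eq:x} therefore cannot be removed in that case.

\section{APPLICATION: BEARING-ONLY ACTIVE SLAM}\label{sec:slam}
Consider the planar example of \cite{fns}, with the sampling period absorbed in the input:
\[x_{t+1}=x_t+u_t,\qquad h(x,p)=\frac{p-x}{\|p-x\|}.\]
The value of $h$ at $x=p$ is irrelevant. The landmark lies in a compact convex set $\PP=\PP_0$ with non-empty interior and $0\notin\PP$. We take $\mathcal U=\mathbb R^2$ and the unsaturated feedback $\kappa(x,p)=-gx$ with $0<g<2$. Assumptions \ref{as:reg}, \ref{as:iss} and \ref{as:lin} hold.

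Two landmarks on the same ray from the origin give the same bearing at rest. The system is thus not identifiable at order $0$. Its Grammian at rest has rank one, so the hypotheses of \cite[Theorem 6.1]{fns} fail. On the other hand,
\[h(0,p)=\frac p{\|p\|},\qquad\operatorname{tr}\nabla_xh(0,p)=-\frac1{\|p\|}.\]
Hence $p=-h(0,p)/\operatorname{tr}\nabla_xh(0,p)$ is a Lipschitz function of $\TT_1[h(\cdot,p)]$. As $\zeta_1(\mathbf u,\pb)=(u_0,u_1)$, the system is identifiable at order $1$.

By Theorem \ref{th:main} and Corollary \ref{cor:iss}, from any position and any guess in $\PP$, and for any noise bounded by $\nu$, the robot ends up within $O(\eps+\nu)$ of the target and locates the landmark within $O(\nu/\eps)$. Since $f$ does not depend on $p$, Theorem \ref{th:lower} shows that the gain $1/\eps$ is optimal up to a constant, among all causal schemes that keep the robot and its input within $O(\eps)$ of rest in the nominal case.

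\section{CONCLUSION}
For smooth plants that are identifiable at a finite order $k$ and have an ISS nominal feedback, dual control with one Gauss-Newton iteration per sample needs neither small noise nor a good initial guess. At order $0$ it is globally ISS. At higher orders, with a stable nominal linearisation and room for probing, a regulation offset of order $\eps$ gives an estimation gain $O(\eps^{-k})$, and the exponent is optimal in the sense of Theorem \ref{th:lower}. The tuning constants come from compactness arguments and may be very conservative. The grid grows exponentially with $n_p$, which affects the rate $\lambda$ and the constants, though not the number of evaluations per sample. No numerical study has been made, and explicit tuning rules remain to be found.

\end{document}
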